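\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\Pac}{\mathcal{P}_{2,ac}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}
\newenvironment{Proof}{\noindent\textbf{Proof.}}{\quad$\Box$\medskip}

\begin{document}
\title{\sc A short proof of the consistency of the fixed-point iteration
for Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\nu_1,\ldots,\nu_k$ be probabilities on $\R^d$ with finite second moment.
\'Alvarez-Esteban, del Barrio, Cuesta-Albertos and Matr\'an approximate their
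Wasserstein barycenter by repeatedly pushing a probability forward through the
average of its optimal maps to the $\nu_j$. We give a short proof of their
consistency theorem. Its main step, the absolute continuity of the iterates and
of their limits, is obtained by cutting a measure into finitely many pieces and
translating them. The proof involves no second derivatives, no Monge--Amp\`ere
equation and no continuity of the iteration map. It only requires one $\nu_j$ to
have a density, which may be unbounded. We also prove their theorem on the
Gaussian case, with all its bounds, from the expansion of one square and
Minkowski's determinant inequality.
\end{abstract}

\noindent
{\it A.M.S. classification:} {\sc Primary} 60B05. {\sc Secondary:} 47J25, 49Q22.

\section{Introduction.}

The mean of points $x_1,\ldots,x_k$ with positive weights
$\lambda_1,\ldots,\lambda_k$ adding up to one is the minimizer of
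$\sum_j\lambda_j\|x-x_j\|^2$. When the points are replaced by probabilities
$\nu_1,\ldots,\nu_k$, and the Euclidean distance by the Wasserstein distance, the
minimizer is the barycenter of Agueh and Carlier \cite{AC}. It is seldom explicit.
To approximate it, \'Alvarez-Esteban et al.\ \cite{AE} iterate an operator $G$
which averages optimal transport maps (see (\ref{G}) below). Their main result has
a general and a Gaussian form. Theorem 3.6 in \cite{AE} assumes that all the
$\nu_j$ have densities, one of them bounded. It states that the limit points of
the iteration are absolutely continuous fixed points of $G$, and that the
iteration converges to the barycenter if the fixed point is unique. Theorem 4.2 in
\cite{AE} states that convergence always holds for Gaussian laws, one of them
nondegenerate, and bounds the covariance of the limit. The purpose of this paper
is to prove both theorems by simpler means.

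The proof of the general theorem in \cite{AE} rests on three substantial inputs.
The densities of the iterates are controlled through Alexandrov's theorem, a
nonsmooth change of variables and the Monge--Amp\`ere equation. Limit points are
identified through the continuity of $G$, which is derived from Skorohod's
representation and a theorem on almost sure convergence of optimal maps. Finally,
the barycenter is known to have a density by the regularity theorem in \cite{AC}.
The independent proof by Zemel and Panaretos \cite[Theorem 3 and Corollary 2]{ZP}
also relies on a Jacobian estimate and on convergence of optimal maps. Tanguy,
Delon and Gozlan \cite{TDG} work with couplings, as we shall do, and treat general
costs on compact spaces through the upper hemicontinuity of a set-valued version
of $G$. Absolute continuity is not part of their convergence theorem.

We dispense with all three inputs. If $\varphi$ is convex and $\psi$ is a maximum
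of finitely many affine functions, then adding $\nabla\psi$ to $\nabla\varphi$
translates finitely many pieces of the image, and by monotonicity the translated
pieces do not overlap. Thus mass cannot concentrate (Lemma \ref{cut}). A
compactness argument then produces fixed points without any continuity of $G$
(Proposition \ref{limit}). Applied to the iterates, it identifies their limit
points. Applied to a minimizing sequence, it shows that the barycenter exists, has
a density and is a fixed point. The outcome, Theorem \ref{main}, needs only one
density and no bound on it.

Approximation by finitely supported measures is a known way to bound the densities
of geodesics and of barycenters (see \cite{FJ}, \cite[Section 4.3]{Sa} and
\cite{BP}). Lemma \ref{cut} adapts this idea to sums of optimal maps by
discretizing a potential. Its statement is close to the classical superadditivity
of Monge--Amp\`ere measures (see \cite{Fi}) and to the convexity of internal
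energies along generalized geodesics \cite[Chapter 9]{AGS}, neither of which is
used here.

The Gaussian theorem has been reproved several times. Zemel and Panaretos
\cite{ZP} give a shorter proof of convergence, without the monotonicity of the
traces. For nonsingular covariances, Bhatia, Jain and Lim \cite{BJL} use strict
convexity and matrix differentiation, while Brahmachari, Rubboli and Tomamichel
\cite{BRT} combine H\"older's inequality with a strong convexity theorem. See also
\cite[Proposition 12.10]{Pe}. Rates of convergence, which we do not pursue, are
obtained in \cite{CMRS}, \cite{BRT} and \cite{Sra}. Our proof keeps two elementary
inequalities from \cite{AE}, but takes the growth of the trace, which is a final
by-product there, as the reason for convergence. As a result it needs no formula
for the distance between Gaussian laws, no convexity or differentiability of the
objective, and no previous knowledge that the barycenter exists, is unique or is
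Gaussian. Singular covariances require no separate treatment.

Section 2 states the classical facts that we use. Section 3 proves the general
theorem and Section 4, which does not depend on Section 3, the Gaussian one. As
for notation, $\Ptwo$ is the set of Borel probabilities on $\R^d$ with finite
second moment and $\Pac$ consists of those which are absolutely continuous with
respect to Lebesgue measure, $\ell$. We write $\Law(X)$ for the law of $X$,
$x\cdot y$ for the inner product and $Id$ for the identity matrix. Positive
(semi)definite matrices are understood to be symmetric.

\section{Optimal couplings and barycenters.}

For $\mu,\nu\in\Ptwo$, let $\W^2(\mu,\nu)$ be the minimum of $E\|X-Y\|^2$ over
pairs with $\Law(X)=\mu$ and $\Law(Y)=\nu$. The minimum is attained, and a
minimizing pair, or its law, is called an optimal coupling. The function $\W$ is a
metric and, in every dimension,
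\begin{equation}\label{conv}
\W(\mu_n,\mu)\to0\iff \mu_n\to\mu\mbox{ weakly and }
\int\|x\|^2d\mu_n\to\int\|x\|^2d\mu
\end{equation}
(see \cite[Chapter 7]{Vi}). The only other result on optimal transportation that
we need is Brenier's theorem \cite[Theorem 2.12]{Vi}, which is already required to
define the iteration.

\begin{Theorem}\label{brenier}
If $\mu\in\Pac$ and $\nu\in\Ptwo$, there is a lower semicontinuous convex function
$\varphi:\R^d\to(-\infty,\infty]$, differentiable $\mu$-a.e., such that every
optimal coupling $(X,Y)$ of $\mu$ and $\nu$ satisfies $Y=\nabla\varphi(X)$ a.s.
We call $\nabla\varphi$ the optimal map from $\mu$ to $\nu$.
\end{Theorem}

Recall that such a function $\varphi$ is the supremum of a sequence of affine
functions. Its subdifferential $\partial\varphi$ has closed graph and is monotone,
that is, $(y'-y)\cdot(x'-x)\geq0$ for $y\in\partial\varphi(x)$ and
$y'\in\partial\varphi(x')$.

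From now on we fix $\nu_1,\ldots,\nu_k\in\Ptwo$ and weights $\lambda_j>0$ with
$\sum_j\lambda_j=1$. A barycenter is a minimizer over $\Ptwo$ of the
$\W$-continuous functional
$$V(\mu):=\sum_{j=1}^k\lambda_j\W^2(\mu,\nu_j).$$
We also set $M:=\sum_j\lambda_j\int\|x\|^2d\nu_j$.

To keep track of absolute continuity, let $\A(\varepsilon,\delta)$ be the set of
probabilities $\rho$ on $\R^d$ such that $\rho(B)\leq\varepsilon$ for every Borel
set with $\ell(B)<\delta$. A probability is absolutely continuous exactly when,
for each $\varepsilon>0$, it belongs to $\A(\varepsilon,\delta)$ for some
$\delta>0$. By outer regularity of $\ell$ it is enough to test open sets $B$, so
the portmanteau theorem shows that $\A(\varepsilon,\delta)$ is closed under weak
convergence.

\section{Fixed points and consistency of the iteration.}

In this section we assume that one of the $\nu_j$, say $\nu_1$, belongs to $\Pac$.
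Given $\mu\in\Pac$, let $X$ have law $\mu$ and let $T_j=\nabla\varphi_j$ be the
optimal map from $\mu$ to $\nu_j$. The operator of \cite{AE} is
\begin{equation}\label{G}
G(\mu):=\Law\Big(\sum_{j=1}^k\lambda_jT_j(X)\Big)\in\Ptwo.
\end{equation}
Before iterating it we must know that $G(\mu)$ has a density. The next lemma gives
this uniformly in $\mu$.

\begin{Lemma}\label{cut}
Let $\varphi,\psi$ be lower semicontinuous convex functions which are a.s.\
differentiable at the random vector $X$. If the law of $\nabla\varphi(X)$ belongs
to $\A(\varepsilon,\delta)$, then so does the law of
$\nabla\varphi(X)+\nabla\psi(X)$.
\end{Lemma}

\begin{Proof}
Write $\psi=\sup_{i\geq1}a_i$ with $a_i(x)=z_i\cdot x+b_i$, and fix $m$. Partition
$\R^d$ into cells $C_1,\ldots,C_m$, placing $x$ in $C_i$ if $i$ is the first index
at which $\max_{l\leq m}a_l(x)$ is attained. Put $g_m:=z_i$ on $C_i$ and
$K_i:=\partial\varphi(C_i)$. Since $C_i$ is $\sigma$-compact and $\partial\varphi$
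has closed graph, $K_i$ is $\sigma$-compact, hence Borel.

The sets $K_i+z_i$ are pairwise disjoint. Indeed, if $x\in C_i$, $x'\in C_l$ and
$i<l$, then $a_l-a_i$ is nonpositive at $x$ and positive at $x'$, so
$(z_l-z_i)\cdot(x'-x)>0$. By monotonicity, any $y\in\partial\varphi(x)$ and
$y'\in\partial\varphi(x')$ then satisfy
$$\big((y'+z_l)-(y+z_i)\big)\cdot(x'-x)>0.$$

Now let $\ell(B)<\delta$. If $\nabla\varphi(X)+g_m(X)$ lies in $B$, then
$\nabla\varphi(X)$ lies in $B':=\bigcup_i\big(K_i\cap(B-z_i)\big)$, and
$$\ell(B')\leq\sum_{i=1}^m\ell\big((K_i+z_i)\cap B\big)\leq\ell(B)<\delta.$$
Hence the law of $\nabla\varphi(X)+g_m(X)$ belongs to $\A(\varepsilon,\delta)$.

This set is weakly closed, so it remains to check that $g_m(x)\to\nabla\psi(x)$
whenever $\psi$ is differentiable at $x$. For $h\in\R^d$ and $t>0$,
$$\max_{i\leq m}a_i(x)+t\,g_m(x)\cdot h\leq\psi(x+th).$$
Letting $m\to\infty$ and then $t\to0$ gives
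$\limsup_m g_m(x)\cdot h\leq\nabla\psi(x)\cdot h$. The same bound for $-h$
completes the proof.
\end{Proof}

\begin{Corollary}\label{ac}
Every probability in $G(\Pac)$, and every weak limit of such probabilities, is
absolutely continuous.
\end{Corollary}

\begin{Proof}
Given $\varepsilon>0$, choose $\delta>0$ with $\nu_1\in\A(\varepsilon,\delta)$.
For every $\mu\in\Pac$ the law of $\lambda_1T_1(X)$ then lies in the weakly closed
set $\A(\varepsilon,\lambda_1^d\delta)$. So does $G(\mu)$, by Lemma \ref{cut} with
$\varphi=\lambda_1\varphi_1$ and $\psi=\sum_{j\geq2}\lambda_j\varphi_j$.
\end{Proof}

We turn to the link between $G$ and $V$. For a random vector
$\mathbf{Y}=(Y_1,\ldots,Y_k)$ with $\Law(Y_j)=\nu_j$, consider the mean
$\bar Y:=\sum_j\lambda_jY_j$ and the dispersion
$$D(\mathbf{Y}):=\sum_{j=1}^k\lambda_jE\|Y_j-\bar Y\|^2=M-E\|\bar Y\|^2.$$
By the definition of $\W$ we have $V(\Law(\bar Y))\leq D(\mathbf{Y})$, with
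equality only if all the couplings $(\bar Y,Y_j)$ are optimal. The vector
$\mathbf{Y}^\mu:=(T_1(X),\ldots,T_k(X))$ has a mean with law $G(\mu)$. Since
$\bar Y$ minimizes $x\mapsto\sum_j\lambda_j\|Y_j-x\|^2$, we get, as in \cite{AE},
\begin{equation}\label{sandwich}
V(G(\mu))\leq D(\mathbf{Y}^\mu)\leq\sum_{j=1}^k\lambda_jE\|T_j(X)-X\|^2=V(\mu).
\end{equation}

\begin{Proposition}\label{limit}
If $\rho_n\in\Pac$ and $V(\rho_n)-V(G(\rho_n))\to0$, then a subsequence of
$\{G(\rho_n)\}$ converges in $\W$ to some $\mu\in\Pac$ with $G(\mu)=\mu$.
\end{Proposition}

\begin{Proof}
The vectors $\mathbf{Y}^{\rho_n}$ have fixed marginals, so they are tight. Along a
subsequence they converge in law to a vector $\mathbf{Y}$ with the same marginals,
hence with the same second moment. By (\ref{conv}) their laws converge in $\W$ on
$\R^{kd}$. Taking the mean is a Lipschitz map, so
$G(\rho_n)\to\mu:=\Law(\bar Y)$ in $\W$ and, consequently,
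$D(\mathbf{Y}^{\rho_n})\to D(\mathbf{Y})$. From (\ref{sandwich}) and the
hypothesis,
$$D(\mathbf{Y})=\lim_n V(G(\rho_n))=V(\mu).$$
Thus every coupling $(\bar Y,Y_j)$ is optimal. By Corollary \ref{ac},
$\mu\in\Pac$, and Theorem \ref{brenier} gives $Y_j=T_j(\bar Y)$ a.s., where $T_j$
is the optimal map from $\mu$ to $\nu_j$. Therefore
$G(\mu)=\Law(\sum_j\lambda_jY_j)=\mu$.
\end{Proof}

Two applications of this proposition yield the consistency theorem. The following
statement contains Theorem 3.6 of \cite{AE}.

\begin{Theorem}\label{main}
Assume that $\nu_1\in\Pac$ and $\nu_2,\ldots,\nu_k\in\Ptwo$. Let $\mu_0\in\Pac$
and $\mu_{n+1}:=G(\mu_n)$ for $n\geq0$.

\noindent
a) The sequence $\{\mu_n\}$ is well defined and tight. Each of its weakly
convergent subsequences converges in $\W$, and the limit is a fixed point of $G$
in $\Pac$.

\noindent
b) There is exactly one barycenter, $\bar\mu$. It belongs to $\Pac$ and
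$G(\bar\mu)=\bar\mu$.

\noindent
c) If $G$ has only one fixed point, then this point is $\bar\mu$ and
$\W(\mu_n,\bar\mu)\to0$.
\end{Theorem}

\begin{Proof}
The sequence stays in $\Pac$ by Corollary \ref{ac}. By (\ref{sandwich}) the
nonnegative numbers $V(\mu_n)$ are nonincreasing, so $V(\mu_n)-V(G(\mu_n))\to0$.
By Proposition \ref{limit}, every subsequence of $\{\mu_n\}$ has a further
subsequence converging in $\W$ to a fixed point. In other words, $\{\mu_n\}$ is
relatively compact for $\W$ and all its limit points are fixed points in $\Pac$.
This proves a).

Adding a small independent Gaussian vector shows that $\Pac$ is dense in $\Ptwo$,
so there are $\rho_n\in\Pac$ with $V(\rho_n)\to\inf V$. By (\ref{sandwich}), also
$V(G(\rho_n))\to\inf V$. Proposition \ref{limit} then provides a fixed point
$\bar\mu\in\Pac$ with $V(\bar\mu)=\inf V$.

Uniqueness follows by the usual mixing argument. Let $\mu'$ be a barycenter, and
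let $\pi_j$ and $\pi_j'$ be optimal couplings of $\nu_j$ with $\bar\mu$ and with
$\mu'$. The couplings $(\pi_j+\pi_j')/2$ of $\nu_j$ with $(\bar\mu+\mu')/2$ have
weighted cost $\inf V$, so each of them is optimal. By Theorem \ref{brenier},
$(\pi_1+\pi_1')/2$ is concentrated on the graph of a map $T$. Then so are $\pi_1$
and $\pi_1'$, and $\mu'=\nu_1\circ T^{-1}=\bar\mu$. This proves b), and c) follows
from a) and b).
\end{Proof}

\begin{Remark}{\em
The conclusions in b) are known (see \cite{AC}, and \cite[Theorem 2.4]{BP} for
unbounded densities). Two auxiliary results of \cite{AE}, which we did not need,
also follow from the arguments above. First, if $\nu_1$ has a density bounded by
$c$, we may take $\varepsilon=c\delta$ in the proof of Corollary \ref{ac}, so
$G(\mu)$ has a density bounded by $\lambda_1^{-d}c$. Second, $G$ is continuous. If
$\Law(X_n)=\rho_n\to\rho$ in $(\Pac,\W)$, any limit in law $(X,\mathbf{Y})$ of a
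subsequence of the tight sequence $(X_n,\mathbf{Y}^{\rho_n})$ is a limit in $\W$,
by (\ref{conv}). Hence $E\|X-Y_j\|^2=\W^2(\rho,\nu_j)$ for all $j$, which forces
$\Law(\bar Y)=G(\rho)$.}
\end{Remark}

\section{Barycenters of Gaussian distributions.}

Let now $\nu_j=N(0,\Sigma_j)$, where the $\Sigma_j$ are positive semidefinite and
one of them, say $\Sigma_1$, is positive definite. Thus
$M=\sum_j\lambda_j\Tr(\Sigma_j)$. For positive definite $S$ put
$$H_j(S):=S^{-1/2}\big(S^{1/2}\Sigma_jS^{1/2}\big)^{1/2}S^{-1/2},\qquad
H(S):=\sum_{j=1}^k\lambda_jH_j(S).$$
These matrices are positive semidefinite and continuous in $S$, both $H_1(S)$ and
$H(S)$ are positive definite, and
\begin{equation}\label{riccati}
H_j(S)\,S\,H_j(S)=\Sigma_j.
\end{equation}

We use two inequalities. One is Minkowski's,
$\det(A+B)^{1/d}\geq\det(A)^{1/d}+\det(B)^{1/d}$ for positive semidefinite $A,B$
(see \cite[Section II.3]{Bh}), which we apply exactly as in \cite{AE}. The other
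is the classical completion of a square. It appears in the proof of Proposition
4.1 of \cite{AE} for invertible $A$, and the resulting criterion for optimality
goes back to \cite{KS} and \cite{RU}.

\begin{Lemma}\label{square}
Let $S$ be positive definite and $A$ positive semidefinite. If $U$ is square
integrable and $\Law(Y)=N(0,ASA)$, then
$$2E(U\cdot Y)\leq E(U\cdot AU)+\Tr(AS).$$
If $A$ is positive definite, equality implies $\Law(U)=N(0,S)$.
\end{Lemma}

\begin{Proof}
Let $Z:=A^+Y$, where $A^+$ is the pseudoinverse of $A$. Since $Y$ lies a.s.\ in
the range of $A$, we have $AZ=Y$ and $E(Z\cdot AZ)=\Tr(A^+ASA)=\Tr(AS)$. The
right-hand side therefore exceeds the left by $E\big((U-Z)\cdot A(U-Z)\big)\geq0$.
If $A$ is positive definite, this vanishes only when $U=A^{-1}Y$ a.s.
\end{Proof}

The next result is Theorem 4.2 of \cite{AE}, together with the existence and
uniqueness of the barycenter.

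\begin{Theorem}\label{gauss}
The equation
\begin{equation}\label{eq}
S=\sum_{j=1}^k\lambda_j\big(S^{1/2}\Sigma_jS^{1/2}\big)^{1/2}
\end{equation}
has exactly one positive definite solution, $\bar\Sigma$, and $N(0,\bar\Sigma)$ is
the only barycenter of $\nu_1,\ldots,\nu_k$. For any positive definite $S_0$, the
matrices
\begin{equation}\label{iter}
S_{n+1}:=S_n^{-1/2}\Big(\sum_{j=1}^k\lambda_j
\big(S_n^{1/2}\Sigma_jS_n^{1/2}\big)^{1/2}\Big)^2S_n^{-1/2}
\end{equation}
converge to $\bar\Sigma$, and $\W(N(0,S_n),N(0,\bar\Sigma))\to0$. Moreover,
\begin{equation}\label{det}
\det(\bar\Sigma)^{1/2d}\geq\sum_{j=1}^k\lambda_j\det(\Sigma_j)^{1/2d}
\end{equation}
and, for $n\geq1$,
\begin{equation}\label{trace}
\Tr(S_n)\leq\Tr(S_{n+1})\leq\Tr(\bar\Sigma)\leq\sum_{j=1}^k\lambda_j\Tr(\Sigma_j).
\end{equation}
The last inequality is an equality if and only if $\Sigma_1=\cdots=\Sigma_k$.
\end{Theorem}

\begin{Proof}
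Equation (\ref{eq}) reads $H(S)=Id$, and (\ref{iter}) reads
$S_{n+1}=H(S_n)S_nH(S_n)$. In particular, every $S_n$ is positive definite.

\smallskip
\emph{Any solution gives the barycenter.} Suppose that $H(S)=Id$ and let
$\mu\in\Ptwo$. By (\ref{riccati}) we can apply Lemma \ref{square}, with
$A=H_j(S)$, to an optimal coupling of $\mu$ and $\nu_j$. This gives
$$\W^2(\mu,\nu_j)\geq\int x\cdot(Id-H_j(S))x\,d\mu(x)+\Tr(\Sigma_j)-\Tr(H_j(S)S).$$
Averaging over $j$ we get $V(\mu)\geq M-\Tr(S)$, and the term $j=1$ makes this
strict unless $\mu=N(0,S)$. On the other hand, if $\Law(X)=N(0,S)$, the couplings
$(X,H_j(S)X)$ have weighted cost $\Tr(S)+M-2\Tr(S)$. So $N(0,S)$ is the only
barycenter and
\begin{equation}\label{value}
\min V=M-\Tr(S).
\end{equation}
It follows that (\ref{eq}) has at most one positive definite solution.

\smallskip
\emph{The traces increase.} Let $\Law(X_0)=N(0,S_0)$ and $X_{n+1}:=H(S_n)X_n$, so
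that $\Law(X_n)=N(0,S_n)$. For $n\geq1$ we have $X_n=\sum_j\lambda_jY_j$, where
$Y_j:=H_j(S_{n-1})X_{n-1}$ has law $\nu_j$. Hence $\Tr(S_n)=E\|X_n\|^2\leq M$.
Lemma \ref{square} with $U=X_n$, $S=S_n$ and $A=H_j(S_n)$ gives
$E(X_n\cdot Y_j)\leq E(X_n\cdot H_j(S_n)X_n)$. Averaging,
$E\|X_n\|^2\leq E(X_n\cdot X_{n+1})$, and therefore
\begin{equation}\label{gain}
\Tr(S_{n+1})-\Tr(S_n)\geq E\|X_{n+1}-X_n\|^2
=\Tr\big((H(S_n)-Id)\,S_n\,(H(S_n)-Id)\big).
\end{equation}
The traces are thus nondecreasing and bounded, so both sides of (\ref{gain}) tend
to zero.

\smallskip
\emph{The iterates converge to a solution.} By Minkowski's inequality and
(\ref{riccati}),
\begin{align*}
\det(S_{n+1})^{1/2d}&=\det(H(S_n))^{1/d}\det(S_n)^{1/2d}\\
&\geq\sum_{j=1}^k\lambda_j\det(H_j(S_n))^{1/d}\det(S_n)^{1/2d}
=\sum_{j=1}^k\lambda_j\det(\Sigma_j)^{1/2d}>0.
\end{align*}
Every limit point $S$ of the bounded sequence $\{S_n\}$ is therefore positive
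definite, and (\ref{gain}) forces $H(S)=Id$. By the first step there is only one
such matrix, $\bar\Sigma$. So $S_n\to\bar\Sigma$, and the Gaussian laws converge
in $\W$ by (\ref{conv}). Passing to the limit in the bounds above gives
(\ref{det}) and (\ref{trace}). Finally, by (\ref{value}), $\Tr(\bar\Sigma)=M$ if
and only if $\min V=0$, that is, if and only if all the $\nu_j$ coincide.
\end{Proof}

\begin{Remark}{\em
The range $n\geq1$ in (\ref{trace}) is also the one covered by the proof in
\cite{AE}. It cannot include $n=0$, because $S_1$ does not change when $S_0$ is
multiplied by a positive constant.}
\end{Remark}

\begin{Remark}{\em
The proof remains valid if $N(0,S)$ is replaced throughout by $\Law(S^{1/2}\xi)$,
where $\xi$ has an orthogonally invariant law with covariance $Id$. Indeed, by
polar decomposition, $AS^{1/2}\xi$ has the same law as $(ASA)^{1/2}\xi$ for every
positive semidefinite $A$. Theorem \ref{gauss} therefore holds in every centered
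elliptical family with finite second moments.}
\end{Remark}

\end{document}
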